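# The Phase Transition of Efficient Unbiased Estimation in High Dimensional Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimator is phase transition unbiased if its bias is exactly zero beyond some sample size. We ask how large that sample size must be if the estimator is also to be accurate, and we answer this question for the success probabilities of a logistic regression with a diverging number $p$ of covariates. The critical size $n^\ast$ solves $nh=\frac12\log\det(2\pi e\,n\mathbf J)$, where $h$ is the conditional entropy of a response and $\mathbf J$ is the Fisher information of one observation, in the units in which the covariates are recorded. Below $n^\ast$, the best unbiased estimator of a probability is, with high probability, the observed binary response. Beyond $(1+\varepsilon)n^\ast$, it asymptotically attains the Cramér–Rao bound. We locate the transition within $o(p)$ observations and show that the risk follows a Gaussian profile in a window of width $\sqrt{n^\ast}$. The covariates may be dependent and recorded with different precisions, and no sparsity is assumed.

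## 1. Introduction

Removing the bias of an estimator usually increases its variance. In classical settings the cost is negligible: in an exponential family of fixed dimension, minimum variance unbiased estimators are asymptotically efficient under mild conditions (Portnoy, 1977). Much less is known when the dimension $p$ grows with the sample size $n$, although this is where bias matters most (Sur and Candès, 2019).

Guerrier et al. (2019) call an estimator *Phase Transition (PT) unbiased* if its bias vanishes for all $n$ beyond a finite $n^\ast$. They state that the Iterative Bootstrap (IB) achieves this at almost no cost in variance, and they take logistic regression as their main example. Their argument gives no value for $n^\ast$. It also relies on their Lemma 1, which does not hold as stated: $e^{-n}\le k!\,n^{-k}$ for all $n\ge1$ and all $k$, yet $e^{-n}$ never vanishes. The later analysis of Zhang et al. (2022) obtains exact unbiasedness when the initial estimator has a linear bias.

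It is therefore natural to ask whether logistic regression has a transition of this kind at all. The coefficients have no unbiased estimator at any sample size. The success probabilities always have one, namely the responses themselves, but it is inconsistent. The question is when exact unbiasedness becomes compatible with accuracy, and we measure this as follows.

**Definition 1 (Unbiased risk).** *An estimator $\tilde{\boldsymbol\mu}$ of the success probabilities $\boldsymbol\mu=(\mu_1,\dots,\mu_n)$, possibly randomized, is unbiased if its expectation given the covariates is $\boldsymbol\mu$ for every value of the parameter. The unbiased risk $r(n)$ is the infimum of $n^{-1}\mathbb E\|\tilde{\boldsymbol\mu}-\boldsymbol\mu\|_2^2$ over such estimators.*

In this article, we show that $r(n)$ has an abrupt transition, and we find its location and its shape. We also show that the cost of unbiasedness disappears once $n$ exceeds the critical size by any fixed proportion.

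The transition is governed by the set of response vectors that share the observed sufficient statistic. This set is the basis of exact logistic regression (Cox, 1970; Mehta and Patel, 1995), where it is well known to collapse to a point if the covariates are many or finely measured. It also appears in coin weighing (Erdős and Rényi, 1963) and in the pooled data problem. The closest earlier results are those of El Alaoui et al. (2019) and Scarlett and Cevher (2017). For independent binary covariates, and responses independent of them, they show that the collapse occurs at $p\sim 2nh/\log n$. Niles-Weed and Zadik (2021) study such all-or-nothing transitions in general noiseless channels.

Our results go further in three ways. The covariates may depend on each other, and the responses may depend on all of them. The threshold is obtained with its term of order $p$ and its critical window. Finally, beyond the threshold, where these works establish the failure of recovery, we find the exact order $p/n$ and the constant of the information that remains about each response. This last step is what gives efficiency.

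Section 2 describes the setting, Section 3 states the results and Section 4 gives examples. The appendices contain the proofs.

## 2. Mathematical Setup

Let $(\mathbf z_i,y_i)$, $i\ge1$, be independent copies of $(\mathbf z,y)\in\mathbb Z^p\times\{0,1\}$, where $z_1=1$ is an intercept. Each covariate is thus written as an integer multiple of its recording unit. Given positive integers $s_1=1,s_2,\dots,s_p$, define standardized covariates by $x_1=1$ and $x_j=(z_j-\mathbb Ez_j)/s_j$ for $j\ge2$. The model is

$$\Pr(y=1\mid\mathbf z)=\mu=\sigma(\eta),\qquad \eta=\mathbf x^T\boldsymbol\beta_0,\qquad \sigma(t)=\frac1{1+e^{-t}},$$

where $\boldsymbol\beta_0$ is an interior point of the parameter space $\boldsymbol\Theta\subset\mathbb R^p$. We write $w=\mu(1-\mu)$ and $\bar w=\mathbb Ew$, and we let $\mathbf Z$ be the $n\times p$ matrix with rows $\mathbf z_i$. Limits are taken as $p\to\infty$. Every quantity may depend on $p$, except the constant $C_0$ below.

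**Assumption A.** *We have $\|\boldsymbol\beta_0\|_2\le C_0$. For every unit vector $\mathbf u$, $\mathbb E(\mathbf u^T\mathbf x)^2\ge1/C_0$ and $\mathbb E(\mathbf u^T\mathbf x)^4\le C_0$.*

Assumption A keeps the linear predictor of order one and the design well conditioned. It also shows that $s_j$ is, up to a constant, the number of recording units in one standard deviation of covariate $j$.

**Assumption B.** *For all but at most $C_0\sqrt p$ indices $j$, there is an integer-valued function $k_j$ of the other covariates $\mathbf z_{-j}$ such that, almost surely,*

$$\min_{0\le l\le s_j}\Pr(z_j=k_j+l\mid\mathbf z_{-j})\ge\frac1{C_0s_j},\qquad \mathbb E\big[e^{|z_j-k_j|/s_j}\mid\mathbf z_{-j}\big]\le C_0 .$$

Assumption B says that a covariate keeps some variability when the others are known. The exceptional indices leave room for the intercept and for derived columns such as interactions.

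**Assumption C.** *We have $\log s_{\max}=o(\sqrt p)$, where $s_{\max}=\max_js_j$.*

Assumption C allows the number of recorded digits to grow with $p$.

Let $\ell=-y\log\mu-(1-y)\log(1-\mu)$, and set

$$h=\mathbb E\ell,\qquad V=\operatorname{var}(\ell),\qquad \mathbf J=\mathbb E[w\,\mathbf z\mathbf z^T],\qquad G(n)=\tfrac12\log\det(2\pi e\,n\mathbf J).$$

The *critical sample size* $n^\ast$ is the larger of the two real solutions of

$$nh=G(n).\tag{1}$$

The left side is the entropy of the responses given the covariates. The right side is the entropy of a Gaussian vector with the average conditional covariance of the sufficient statistic $\mathbf S=\mathbf Z^T\mathbf y$. Finally, define the *fibre* of the sample and its barycentre by

$$\mathcal F_n=\{\mathbf y'\in\{0,1\}^n:\mathbf Z^T\mathbf y'=\mathbf S\},\qquad \hat{\boldsymbol\mu}=\frac1{|\mathcal F_n|}\sum_{\mathbf y'\in\mathcal F_n}\mathbf y' .$$

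The estimator $\hat{\boldsymbol\mu}$ uses no knowledge of the law of the covariates.

## 3. Main Results

### 3.1. The Best Unbiased Estimator

We first collect some classical facts.

**Proposition 1.** *For every $n$ and every design, no coordinate of $\boldsymbol\beta$ has an unbiased estimator, and $\hat\mu_i$ is the uniformly minimum variance unbiased estimator of $\mu_i$. Consequently $r(n)=\mathbb E(\hat\mu_1-\mu_1)^2$, which is nonincreasing in $n$ and at most $\bar w$.*

*Proof.* The expectation of any estimator is a finite linear combination of the probabilities $\Pr_{\boldsymbol\beta}(\mathbf y\mid\mathbf Z)$. It is therefore bounded and analytic on $\mathbb R^p$, and cannot equal $\beta_j$ on an open set.

Given $(\mathbf Z,\mathbf S)$, the vector $\mathbf y$ is uniform on $\mathcal F_n$, so $\hat\mu_i=\mathbb E[y_i\mid\mathbf Z,\mathbf S]$. Since $\mathbf S$ is complete and sufficient, the Lehmann–Scheffé theorem applies. A new observation adds to $\mathbf S$ a term that is independent of the earlier responses given the covariates. Jensen's inequality then gives the monotonicity. ∎

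### 3.2. Phase Transition

Let $\Phi$ be the standard normal distribution function. Note that $\hat{\boldsymbol\mu}=\mathbf y$ exactly when $|\mathcal F_n|=1$.

**Theorem 1.** *Under Assumptions A, B and C:*

1. *For every fixed $\varepsilon>0$, both $r(n)/\bar w$ and $\Pr(\hat{\boldsymbol\mu}=\mathbf y)$ tend to $1$ if $n\le n^\ast-\varepsilon p$, and to $0$ if $n\ge n^\ast+\varepsilon p$.*

2. *If $\|\boldsymbol\beta_0\|_2$ is bounded away from zero, there is a deterministic $n^\dagger=n^\ast+o(p)$ such that*
$$\sup_{n\ge1}\left|\frac{r(n)}{\bar w}-\Phi\!\left(\frac{h\,(n^\dagger-n)}{\sqrt{n^\ast V}}\right)\right|\to0 .$$
*The same holds with $\Pr(\hat{\boldsymbol\mu}=\mathbf y)$ in place of $r(n)/\bar w$.*

Since $\bar w$ is the risk of the raw responses, an unbiased estimator gains nothing from the regression model before the transition. The critical size is at least of order $p\log p$, so this can happen with a diverging number of observations per parameter. The transition is thus distinct from that of separability, which occurs at $n\asymp p$ (Candès and Sur, 2020).

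### 3.3. Efficiency

Given the design, the Cramér–Rao bound for $\mu_i$ is

$$v_i=w_i^2\,\mathbf z_i^T\Big(\sum_{k=1}^nw_k\mathbf z_k\mathbf z_k^T\Big)^{+}\mathbf z_i,$$

where $+$ denotes the pseudo-inverse. Leverages sum to at most $p$, so $\mathbb Ev_1\le p/(4n)$ on both sides of the transition. The bound is therefore far from attainable just below $n^\ast$. The next result shows that it is attained shortly after.

**Theorem 2.** *Under Assumptions A, B and C, let $n\ge(1+\varepsilon)n^\ast$ for a fixed $\varepsilon>0$, with $\log n=o(\sqrt p)$. Then:*

1. *With $\lambda=n^{-1}\mathbf z_1^T\mathbf J^{-1}\sum_{i\le n}\mathbf z_i(y_i-\mu_i)$, we have $\mathbb E(\hat\mu_1-\mu_1-w_1\lambda)^2=o(p/n)$.*

2. *We have $\mathbb E|\operatorname{var}(\hat\mu_1\mid\mathbf Z)-v_1|=o(p/n)$, and*
$$r(n)\sim\mathbb Ev_1\sim\frac1n\,\mathbb E\big[w^2\mathbf z^T\mathbf J^{-1}\mathbf z\big]\asymp\frac pn .$$

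An efficient estimator of the probabilities can therefore be exactly unbiased from $(1+\varepsilon)n^\ast$ on, while no consistent estimator can be unbiased before $n^\ast-\varepsilon p$.

### 3.4. Entropy of the Sufficient Statistic

Both theorems rest on a formula for the Shannon entropy $H_n=H(\mathbf S\mid\mathbf Z)$.

**Theorem 3.** *Under Assumptions A, B and C, if $n\ge n^\ast/2$ and $\log n=o(\sqrt p)$, then*
$$H_n=\min\{nh,\,G(n)\}+o(p).$$

This is an entropic central limit theorem on a lattice. It holds as soon as the responses contain enough entropy for it to be possible. Its use comes from the fact that $H_n$ is concave in $n$, and that $H_n-H_{n-1}$ is the information carried by $\mathbf S$ about one response. The slope $h$ of the first branch means that the response is revealed. The slope $p/(2n)$ of the second is fully explained by linear functions of $\mathbf S$, which forces $\hat\mu_1$ to be nearly linear.

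Three points remain open. We locate $n^\dagger$ only within $o(p)$, which is less precise than the width of the window. Between the window and $(1+\varepsilon)n^\ast$, we prove consistency but not efficiency. Finally, Theorem 2 concerns individual probabilities, and does not give efficiency for a prescribed average of all of them.

## 4. Application: Binary and Rounded Covariates

### 4.1. Binary Covariates

The assumptions hold with $s_j=1$ for independent binary covariates whose means are bounded away from 0 and 1. In this case,

$$n^\ast=\frac p{2h}\big(\log p+\log\log p+O(1)\big).$$

If the covariates are Bernoulli$(a)$ and all slopes vanish, we obtain the pooled data problem with independent labels and one test containing every item. Up to a bounded term, (1) becomes

$$nh=\frac p2\log\big(2\pi e\,n\,\mu(1-\mu)\,a(1-a)\big).$$

The leading order is the threshold of El Alaoui et al. (2019) and Scarlett and Cevher (2017), which does not depend on $a$. Theorem 1 gives the dependence on $a$ and, for $\mu\ne1/2$, the probability of unique recovery across the window.

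### 4.2. Rounded Covariates

The assumptions also hold for $z_j=\lfloor s_j\xi_j\rfloor$ with independent standard normal $\xi_j$, provided the $s_j$ satisfy Assumption C. At fine resolution, recording one more binary digit of every covariate adds about $p\log2$ to $G$. It therefore delays the transition by about $p\log2/h\ge p$ observations. More precise measurement thus makes exact unbiasedness more costly.

If even one covariate is continuous and unrounded, then $\mathbf Z^T(\mathbf y-\mathbf y')\ne\mathbf0$ almost surely for all $\mathbf y'\neq\mathbf y$, and the transition never occurs. This is the setting of the simulations of Guerrier et al. (2019). There, an estimator of $\mu_i$ with variance below $w_i$, whether based on the IB or not, is biased at every sample size, although its bias may be very small.

## Appendix A: Notation and Organisation of the Appendices

Appendix B studies the fibres, Appendix C proves Theorem 3, and Appendix D proves Theorems 1 and 2.

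Positive constants $c,C$ depend only on $C_0$, and $c_\varepsilon,C_\varepsilon$ may also depend on $\varepsilon$. Throughout, $p$ is large, $n\ge n^\ast/2$, and

$$L=\log(ns_{\max})=o(\sqrt p),\qquad \delta=p^{-1/4},\qquad \tau_j=s_j\sqrt n .$$

The sequence $n$ is otherwise arbitrary, so all limits are uniform over $n\in[n^\ast/2,2n^\ast]$. We write $h_2$ for the binary entropy and $I(\cdot\,;\cdot)$ for mutual information.

Subtracting integers from the covariates changes neither $\mathbf x$, nor the fibres, nor $\det\mathbf J$. We may thus assume $0\le\mathbb Ez_j<1$ for $j\ge2$. Then $\mathbf z=\mathbf A\mathbf x$ with $\det\mathbf A=\prod_js_j$. Each row of $\mathbf A^{-1}$ has at most two nonzero entries, both in $[-1,1]$.

Let $\boldsymbol\Sigma=\mathbb E[w\mathbf x\mathbf x^T]$, so that $\mathbf J=\mathbf A\boldsymbol\Sigma\mathbf A^T$. For a large constant $M$, Assumption A and the Cauchy–Schwarz inequality give $\mathbb E[(\mathbf u^T\mathbf x)^2;|\eta|\le M]\ge1/(2C_0)$ for unit $\mathbf u$. Hence

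$$c\,\mathbf I\preceq\mathbb E[w^2\mathbf x\mathbf x^T]\preceq\boldsymbol\Sigma\preceq C\,\mathbf I,\qquad h\ge\bar w\ge c,\qquad \mathbb E\|\mathbf x\|_2^4\le Cp^2.\tag{A.1}$$

It follows that

$$G(d)=\sum_j\log(s_j\sqrt d)+O(p),\qquad cp\log p\le n^\ast\le Cp\log(ps_{\max})=o(p^{3/2}).\tag{A.2}$$

In particular, $nh-G(n)$ has derivative $h-o(1)$ on $[n^\ast/2,\infty)$.

**Decoupling the responses from the design.** Let $\zeta_i=\eta_i+\delta e_i$, where the $e_i$ are independent standard Laplace variables, and put

$$\nu_i=\sigma(\zeta_i)-\delta^2\sigma''(\zeta_i).$$

Since $|\sigma''|\le\sigma(1-\sigma)$, we have $0<\nu_i<1$. Two integrations by parts give $\mathbb E[\nu_i\mid\mathbf z_i]=\mu_i$. This is the Laplace deconvolution identity used in measurement error models (Hong and Tamer, 2003).

We may therefore draw $y_i$ as Bernoulli$(\nu_i)$ without changing the law of $(\mathbf z_i,y_i)$. With this construction, *$\mathbf y$ and $\mathbf Z$ are independent given $\boldsymbol\zeta$*.

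The bound $\sigma'(\eta+t)\le e^{|t|}\sigma'(\eta)$ gives $\mathbb E[(\nu-\mu)^2\mid\mathbf z]\le C\delta^2w^2$. Moreover, $h-\mathbb Eh_2(\nu)$ is the mean Kullback–Leibler divergence of Bernoulli$(\nu)$ from Bernoulli$(\mu)$, which is at most $\mathbb E[(\nu-\mu)^2/w]$. With $\boldsymbol\Sigma_\delta=\mathbb E[\nu(1-\nu)\mathbf x\mathbf x^T]$, we obtain

$$\mathbb Eh_2(\nu)\ge h-C\delta^2,\qquad (1-C\delta^2)\boldsymbol\Sigma\preceq\boldsymbol\Sigma_\delta\preceq\boldsymbol\Sigma.\tag{A.3}$$

## Appendix B: Geometry of the Fibres

Call column $j$ *regular* if it satisfies the bounds of Assumption B and $|\beta_{0j}|\le\delta$. At most $C\sqrt p$ columns are irregular.

Call a law of $\mathbf Z$ *admissible* if the rows are independent and row $i$ has a density proportional to $e^{f_i(\eta_i)}$ with respect to the law of $\mathbf z$, where $f_i$ is $\delta^{-1}$-Lipschitz. The conditional laws of $\mathbf Z$ given $\mathbf y$, and given $\boldsymbol\zeta$, are admissible.

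**Lemma 1.** *Let $\mathbf D\in\{-1,0,1\}^n$ have $d\ge1$ nonzero entries. Under an admissible law, for regular $j$ and $|t|\le\pi$,*

$$\big|\mathbb E\big[e^{\mathrm it(\mathbf Z^T\mathbf D)_j}\mid\mathbf Z_{-j}\big]\big|\le\exp\{-cd\min(s_j^2t^2,1)\}.\tag{B.1}$$

*Moreover, $\Pr(\mathbf Z^T\mathbf D=\mathbf0)\le b(d)$, where $b(d)=e^{-cp}$ for $d<\sqrt p$ and $b(d)=e^{Cp-G(d)}$ for $d\ge\sqrt p$. This bound remains valid if one column of $\mathbf Z$ is deleted.*

*Proof.* Given $\mathbf Z_{-j}$, the entries of column $j$ are independent. As a function of $z_{ij}$, the exponent $f_i(\eta_i)$ is $s_j^{-1}$-Lipschitz. By Assumption B, each entry gives mass at least $1/(eC_0^2s_j)$ to each of $s_j+1$ consecutive integers. Its law therefore contains the uniform law on these integers with weight at least $c$. The characteristic function of that uniform law has modulus at most $1-c\min(s_j^2t^2,1)$, which proves (B.1).

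By Fourier inversion,

$$\Pr\big((\mathbf Z^T\mathbf D)_j=0\mid\mathbf Z_{-j}\big)\le\min\Big\{1-c,\ \frac C{s_j\sqrt d}+e^{-cd}\Big\}.$$

For $d\ge\sqrt p$, Assumption C allows us to absorb $e^{-cd}$ into the preceding term. The corresponding events for the other columns depend only on $\mathbf Z_{-j}$. We can thus remove the regular columns one at a time and multiply the bounds. The omitted columns contribute $O(\sqrt pL)=o(p)$ to the sum in (A.2). ∎

Fix a constant $\alpha\in(0,1/2)$ with $h_2(\alpha)\le h/10$. Call two response vectors *close* if their Hamming distance is at most $\alpha n$. At most $e^{nh/10}$ vectors are close to a given one.

**Lemma 2.** *If $n\le2n^\ast$, then $\sum_{1\le d\le\alpha n}\binom ndb(d)\to0$. In particular, with probability tending to one, $\mathcal F_n$ contains no vector close to $\mathbf y$ other than $\mathbf y$.*

*Proof.* The terms with $d<\sqrt p$ sum to at most $\sqrt p\,n^{\sqrt p}e^{-cp}=o(1)$. Since $n\le p^{3/2}$, (A.2) gives $G(\sqrt p)\ge G(n)/3-Cp$. Also $G(n)\ge nh/2$ on $[n^\ast/2,2n^\ast]$. The remaining terms therefore sum to at most $\exp(nh/10-nh/6+Cp)=o(1)$. The last claim follows from Lemma 1 and a union bound, conditionally on $\mathbf y$. ∎

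**Lemma 3.** *Let $q$ be the probability mass function of $\mathbf S$ given $\mathbf Z$, or given $(\mathbf Z,\boldsymbol\zeta)$. For fixed $\varepsilon>0$,*
$$\Pr\big(q(\mathbf S)<e^{-G(n)-\varepsilon p}\big)\le C_\varepsilon/p .$$

*Proof.* We treat the second case. For the first, replace $\nu_i$ by $\mu_i$. Put

$$\mathbf W=n^{-1/2}\sum_i\mathbf x_i(y_i-\nu_i),\qquad \mathbf m=\sum_i\nu_i\mathbf z_i,$$

so that $\mathbf S=\mathbf m+\sqrt n\,\mathbf A\mathbf W$. By (A.1) and (A.3), $\mathbf W^T\boldsymbol\Sigma^{-1}\mathbf W$ has mean at most $p$ and variance at most $2p+Cp^2/n$. Outside an event of probability $C_\varepsilon/p$, the vector $\mathbf S$ thus lies in the ellipsoid where this quadratic form is at most $(1+\varepsilon)p$.

The unit cubes centred at the integer points of this ellipsoid lie in the concentric ellipsoid of radius $R=\sqrt{(1+\varepsilon)p}+C\sqrt{p/n}$. The volume of the latter is at most

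$$\det(n\mathbf J)^{1/2}(2\pi eR^2/p)^{p/2}\le e^{G(n)+\varepsilon p/2+o(p)}.$$

The points of the first ellipsoid with $q<e^{-G(n)-\varepsilon p}$ therefore have total mass at most $e^{-\varepsilon p/2+o(p)}$. ∎

**Lemma 4.** *If $n\le2n^\ast$, then*
$$\mathbb E\left|\frac1n\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|_2^2-\frac{\bar w}{|\mathcal F_n|}\right|\to0 .$$

*Proof.* Draw $\mathbf y'$ uniformly from $\mathcal F_n$. Put $\mathbf D=\mathbf y-\mathbf y'$ and $Q=(\mathbf y-\boldsymbol\mu)^T(\mathbf y'-\boldsymbol\mu)$.

Let $\widetilde{\mathbb E}$ refer to the law under which $\mathbf y$ and $\mathbf y'$ are independent draws from the model given $\mathbf Z$. The actual law has density $\mathbb 1\{\mathbf Z^T\mathbf D=\mathbf0\}/q(\mathbf S)$ with respect to it, where $q$ is conditional on $\mathbf Z$.

Under the independent law, the distribution of $\mathbf Z$ given $(\mathbf y,\mathbf y')$, reweighted by $e^{\theta Q}$, is admissible for $|\theta|\le1$. Indeed, the exponents are 3-Lipschitz. Lemma 1 and Hoeffding's lemma give

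$$\widetilde{\mathbb E}\big[e^{\theta Q};\ \mathbf Z^T\mathbf D=\mathbf0,\ \mathbf y,\mathbf y'\text{ not close}\big]\le e^{Cp-G(n)}\,\widetilde{\mathbb E}e^{\theta Q}\le e^{Cp-G(n)+n\theta^2/2}.$$

Taking $\theta=\pm\varepsilon$, we obtain

$$\Pr\big(q(\mathbf S)\ge e^{-G(n)-p},\ \mathbf y,\mathbf y'\text{ not close},\ |Q|>\varepsilon n\big)\le2e^{Cp-n\varepsilon^2/2}\to0.$$

By Lemmas 2 and 3, $n^{-1}Q\,\mathbb 1\{\mathbf y'\ne\mathbf y\}\to0$ in probability. Also $n^{-1}\|\mathbf y-\boldsymbol\mu\|_2^2-\bar w\to0$ in probability. Hence the bounded variable $Q/n-\bar w\,\mathbb 1\{\mathbf y'=\mathbf y\}$ tends to zero in $L^1$. Its conditional expectation given $(\mathbf Z,\mathbf S)$ is the quantity in the statement. ∎

## Appendix C: Entropy of the Sufficient Statistic

In this appendix, $\mathcal X=(\mathbf Z,\boldsymbol\zeta)$ and $q$ is the law of $\mathbf S$ given $\mathcal X$. Lemma 5 shows that $q$ is flat at small scales, and Lemma 6 that it is Gaussian at large scales.

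**Lemma 5.** *Let $n\ge n^\ast+\varepsilon p$. Uniformly over regular $j$ and integers $k$,*
$$\mathbb E\,d_{\rm TV}\big(q,\ q(\cdot-k\mathbf e_j)\big)\le C\sqrt{|k|/\tau_j}+o(1/L).$$

*Proof.* We may assume $1\le|k|\le\tau_j$. Let $\Delta=nh-G(n)$. Then $\Delta\ge c_\varepsilon p$, and $\Delta\ge nh/3$ if $n>2n^\ast$.

Let $P_{\boldsymbol\zeta}$ be the law of $\mathbf y$ given $\boldsymbol\zeta$, and let $q_-$ be the law of $\mathbf S_{-j}$ given $\mathcal X$. Define

$$\mathcal A=\big\{\mathbf y:\ P_{\boldsymbol\zeta}(\mathbf y)\le e^{-nh+\Delta/4},\ \ q_-(\mathbf Z_{-j}^T\mathbf y)\ge e^{-G(n)-\Delta/4}\big\}.$$

Both $q_-$ and $\mathcal A$ depend only on $(\mathbf Z_{-j},\boldsymbol\zeta)$.

By (A.3), $-\log P_{\boldsymbol\zeta}(\mathbf y)$ has mean at least $nh-Cn\delta^2$, and its variance is at most $Cn$. By (A.2), $n\delta^2=o(\Delta)$ and $n/\Delta^2\le C_\varepsilon L/p$. Since $q_-(\mathbf S_{-j})\ge q(\mathbf S)$, Chebyshev's inequality and Lemma 3 give

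$$\Pr(\mathbf y\notin\mathcal A)\le C_\varepsilon L/p=o(1/L).\tag{C.1}$$

Let $\mathbf y'$ be a conditionally independent copy of $\mathbf y$ given $(\mathcal X,\mathbf S_{-j})$. Given $\mathcal X$, the pair has mass function

$$\frac{P_{\boldsymbol\zeta}(\mathbf y)P_{\boldsymbol\zeta}(\mathbf y')\,\mathbb 1\{\mathbf Z_{-j}^T(\mathbf y-\mathbf y')=\mathbf0\}}{q_-(\mathbf Z_{-j}^T\mathbf y)}.$$

This formula has two consequences. First, the pair is independent of column $j$ given $(\mathbf Z_{-j},\boldsymbol\zeta)$. Second,

$$\Pr(\mathbf y,\mathbf y'\in\mathcal A\text{ and close})\le e^{-\Delta/2}\Big(1+\sum_{1\le d\le\alpha n}\binom nd\min\{b(d),1\}\Big)\le e^{-c_\varepsilon p}.$$

For the last inequality, the bracket is at most 2 when $n\le2n^\ast$, by Lemma 2. Otherwise it is at most $e^{nh/10}\le e^{3\Delta/10}$.

Put $g(u)=\Pr(S_j=u,\ \mathbf y\in\mathcal A\mid\mathcal X,\mathbf S_{-j})$, with Fourier transform $\hat g$. By these two consequences and (B.1),

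$$\mathbb E|\hat g(t)|^2=\mathbb E\big[e^{\mathrm it(\mathbf Z^T(\mathbf y-\mathbf y'))_j};\ \mathbf y,\mathbf y'\in\mathcal A\big]\le e^{-cn\min(s_j^2t^2,1)}+e^{-c_\varepsilon p}.$$

Parseval's identity and $|1-e^{\mathrm ikt}|^2\le\min(k^2t^2,4)$ then give

$$\mathbb E\|g-g(\cdot-k)\|_2^2\le Ck^2/\tau_j^3+Ce^{-c_\varepsilon p}.$$

Let $M=\tau_j/|k|$. We apply the Cauchy–Schwarz inequality on the set $|u-m_j|\le2M\tau_j$. Outside this set we apply Chebyshev's inequality, using $\mathbb E(S_j-m_j)^2\le C\tau_j^2$. This yields

$$\mathbb E\|g-g(\cdot-k)\|_1\le C\sqrt M\,|k|/\tau_j+C\tau_je^{-c_\varepsilon p}+C/M^2\le C\sqrt{|k|/\tau_j}+o(1/L).$$

The expected total variation distance is at most this quantity plus (C.1). ∎

The next proof follows the martingale embedding method of Eldan et al. (2020). The vector $\mathbf W$ is the one defined in the proof of Lemma 3.

**Lemma 6.** *On an extension of the probability space, there is $\boldsymbol\Gamma\sim\mathcal N(\mathbf0,\boldsymbol\Sigma_\delta)$, independent of $\mathcal X$, such that $\mathbb E\|\mathbf W-\boldsymbol\Gamma\|_2^2\le Cp\sqrt{p/n}$.*

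*Proof.* Take independent Brownian motions $B_i$, independent of $\mathcal X$. Realize $y_i-\nu_i$ as $B_i(\rho_i)$, where $\rho_i$ is the exit time from $(-\nu_i,1-\nu_i)$. Then $\mathbb E[\rho_i\mid\mathcal X]=\nu_i(1-\nu_i)$ and $\Pr(\rho_i>t\mid\mathcal X)\le Ce^{-t}$.

Let $\mathbf M_t=n^{-1}\sum_i\mathbf x_i\mathbf x_i^T\mathbb 1\{t<\rho_i\}$. By martingale representation, $\mathbf W=\int_0^\infty\mathbf M_t^{1/2}d\widetilde{\mathbf B}_t$, where $\widetilde{\mathbf B}$ is a Brownian motion in a filtration that contains $\mathcal X$ at time zero. The vector $\boldsymbol\Gamma=\int_0^\infty(\mathbb E\mathbf M_t)^{1/2}d\widetilde{\mathbf B}_t$ has the required law and independence.

For positive semidefinite matrices, $\|\mathbf M^{1/2}-\mathbf M'^{1/2}\|_F^2$ is at most the trace norm of $\mathbf M-\mathbf M'$ (Powers and Størmer, 1970). Hence

$$\mathbb E\|\mathbf W-\boldsymbol\Gamma\|_2^2\le\sqrt p\int_0^\infty\mathbb E\|\mathbf M_t-\mathbb E\mathbf M_t\|_F\,dt\le\sqrt p\int_0^\infty\Big(\frac{Cp^2e^{-t}}n\Big)^{1/2}dt .\qquad∎$$

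**Proof of Theorem 3.** *Upper bound.* Clearly $H_n\le H(\mathbf y\mid\mathbf Z)=nh$. Add to $\mathbf S-\mathbb E[\mathbf S\mid\mathbf Z]$ an independent vector that is uniform on the centred unit cube. The Gaussian maximum entropy bound gives

$$H_n\le\tfrac12\log\det\big(2\pi e(n\mathbf J+\mathbf I/12)\big)\le G(n)+\frac{\operatorname{tr}\mathbf J^{-1}}{24n}=G(n)+O(p/n).$$

*Lower bound for $n\ge n^\ast+\varepsilon p$.* Fix $\theta\in(0,1)$. Let $\mathbf N$ be independent of everything else, with independent integer coordinates satisfying $\Pr(N_j=k)\propto e^{-|k|/(\theta\tau_j)}$. We show that

$$G(n)-o(p)\le H(\mathbf S+\mathbf N\mid\mathcal X)\le H(\mathbf S\mid\mathcal X)+C\sqrt\theta\,p+o(p).\tag{C.2}$$

Since $H_n\ge H(\mathbf S\mid\mathcal X)$ and $\theta$ is arbitrary, this gives $H_n\ge G(n)-o(p)$.

For the first inequality in (C.2), note that $S_j=m_j+(S_1-m_1)\mathbb Ez_j+\tau_jW_j$ for $j\ge2$. Define $S^\circ_1=S_1$ and

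$$S^\circ_j=\lfloor m_j+(S_1-m_1)\mathbb Ez_j\rfloor+\lfloor\tau_j\Gamma_j\rfloor,\qquad j\ge2.$$

The vector $(\lfloor\tau_j\Gamma_j\rfloor)_{j\ge2}$ is a function of $(\mathbf S^\circ,\mathcal X)$ and is independent of $\mathcal X$. Its entropy is at least the differential entropy of $(\tau_j\Gamma_j)_{j\ge2}$. By (A.1) and (A.3),

$$H(\mathbf S^\circ+\mathbf N\mid\mathcal X)\ge H(\mathbf S^\circ\mid\mathcal X)\ge G(n)-C(\delta^2p+L)=G(n)-o(p).$$

We now argue as in Polyanskiy and Wu (2016). Let $f$ be the mass function of $\mathbf S+\mathbf N$ given $\mathcal X$. Then $\log f$ is $(\theta\tau_j)^{-1}$-Lipschitz in coordinate $j$. Gibbs' inequality gives

$$H(\mathbf S^\circ+\mathbf N\mid\mathcal X)\le-\mathbb E\log f(\mathbf S^\circ+\mathbf N)\le H(\mathbf S+\mathbf N\mid\mathcal X)+\sum_{j\ge2}\frac{2+\tau_j\mathbb E|W_j-\Gamma_j|}{\theta\tau_j}.$$

By Lemma 6, the last sum is at most $C\theta^{-1}p(p/n)^{1/4}=o(p)$.

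For the second inequality in (C.2), write $N_j$ as the difference of two independent geometric variables. Each has the form $\sum_{l\ge0}2^l\chi_l$, with independent binary digits $\chi_l$ of mean $\sigma(-2^l/(\theta\tau_j))$. In particular, $H(\chi_l)\le C\exp\{-2^{l-1}/(\theta\tau_j)\}$.

For independent $X,X',X''$, data processing gives the inequality of Kaimanovich and Vershik (1983),

$$H(X+X'+X'')-H(X+X')\le H(X+X'')-H(X).$$

The entropy added by $\mathbf N$ is therefore at most the sum of the entropies added by its digits separately. The passage to infinitely many digits is justified because their entropies are summable. Conditionally on $\mathcal X$, one digit adds

$$I(\chi_l;\mathbf S\pm2^l\chi_l\mathbf e_j)\le H(\chi_l)\,d_{\rm TV}\big(q,\ q(\cdot\mp2^l\mathbf e_j)\big).$$

This holds because a binary-input channel whose output laws are at distance $d_{\rm TV}$ is a degraded version of the erasure channel with erasure probability $1-d_{\rm TV}$.

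We have $\sum_lH(\chi_l)\le CL$ and $\sum_lH(\chi_l)\sqrt{2^l/\tau_j}\le C\sqrt\theta$. By Lemma 5, a regular column adds at most $C\sqrt\theta+o(1)$. The irregular columns add $O(\sqrt pL)=o(p)$ in total. This proves (C.2).

*Remaining values of $n$.* The function $nh-H_n=\mathbb E\log|\mathcal F_n|$ is nondecreasing, since appending $y_{n+1}$ maps $\mathcal F_n$ into $\mathcal F_{n+1}$. At $n=\lceil n^\ast+\varepsilon p\rceil$ it is at most $h\varepsilon p+o(p)$. Hence $H_n\ge nh-h\varepsilon p-o(p)$ for all smaller $n$. Since $\varepsilon$ is arbitrary, the proof is complete. ∎

## Appendix D: Proofs of the Main Results

Let $\gamma_n=H_n-H_{n-1}$, and let $\operatorname{kl}(a,b)$ be the divergence of Bernoulli$(a)$ from Bernoulli$(b)$. Since $H(\mathbf S\mid\mathbf Z,y_n)=H_{n-1}$, exchangeability gives

$$\gamma_n=I(y_1;\mathbf S\mid\mathbf Z)=\mathbb E\operatorname{kl}(\hat\mu_1,\mu_1)=h-\mathbb Eh_2(\hat\mu_1).$$

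By data processing, $\gamma_n$ is nonincreasing. Pinsker's inequality and $h_2(a)\ge a(1-a)$ give

$$2r(n)\le\gamma_n,\qquad \bar w-r(n)\le h-\gamma_n.\tag{D.1}$$

**Proof of Theorem 1, part 1.** Both $r(n)$ and $\Pr(|\mathcal F_n|=1)$ are nonincreasing. It is thus enough to consider $n_0=\lfloor n^\ast-\varepsilon p\rfloor$ and $n_1=\lceil n^\ast+\varepsilon p\rceil$. With $m=\lfloor n^\ast\rfloor$, Theorem 3 gives

$$(m-n_0)(h-\gamma_{n_0})\le mh-H_m=o(p),\qquad (n_1-m)\gamma_{n_1}\le H_{n_1}-H_m=o(p).$$

By (D.1), $r(n_0)/\bar w\to1$ and $r(n_1)\to0$. Lemma 4 gives $r(n)/\bar w=\mathbb E|\mathcal F_n|^{-1}+o(1)$, and the claims on $\Pr(|\mathcal F_n|=1)$ follow. ∎

**Proof of Theorem 1, part 2.** We have $V\ge\mathbb E[w\eta^2]\ge c\|\boldsymbol\beta_0\|_2^2$, so $V$ is bounded away from zero. All sample sizes below lie in $[n^\ast/2,2n^\ast]$. Put

$$K=\lceil\log p\rceil,\qquad Y_n=\log|\mathcal F_n|,\qquad T=\min\{n:|\mathcal F_n|\ge K\},$$

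and let $n^\dagger$ be an integer median of $T$.

*Step 1: a nontrivial fibre quickly becomes large.* The elements of $\mathcal F_n$ correspond to those of $\mathcal F_{n+K}$ that agree with $\mathbf y$ on the last $K$ coordinates. By exchangeability, these coordinates may be replaced by a uniformly random set of size $K$. A vector that is not close to $\mathbf y$ agrees with it on such a set with probability at most $(1-\alpha)^K$. By Lemma 2,

$$\Pr(|\mathcal F_n|\ge2,\ |\mathcal F_{n+K}|<K)\le K(1-\alpha)^K+o(1)=o(1).$$

Therefore

$$\Pr(T\le n)\le\Pr(|\mathcal F_n|\ge2)\le\Pr(T\le n+K)+o(1).\tag{D.2}$$

Together with part 1, this gives $n^\dagger=n^\ast+o(p)$.

*Step 2: the effect of one observation.* Let $\pi_{n,i}$ be the proportion of $\mathcal F_n$ that agrees with $\mathbf y$ at coordinate $i$. Deleting observation $i$ lowers $Y_n$ by $-\log\pi_{n,i}$. Write $-\log\pi_{n,i}=\ell_i-\iota_{n,i}$, where $\ell_i$ is the value of $\ell$ at observation $i$.

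Both $\pi_{n,i}$ and $e^{-\ell_i}$ are conditional probabilities of the realized value of $y_i$. Each is thus below $t$ with probability at most $2t$. Hence $\ell_i$, $\log\pi_{n,i}$ and $\iota_{n,i}$ have uniformly exponential tails.

Moreover, $|\pi_{n,i}-e^{-\ell_i}|=|\hat\mu_i-\mu_i|$. Lemma 4 and exchangeability give $\mathbb E[(\hat\mu_1-\mu_1)^2;T\le n]\to0$. By uniform integrability,

$$\kappa^2:=\max_n\mathbb E[\iota_{n,1}^2;\,T\le n]\to0 .$$

We use the inequality of Efron and Stein (1981) in the form $\operatorname{var}(F)\le\sum_i\mathbb E(F-F_i)^2$, valid whenever $F_i$ does not depend on observation $i$. It gives

$$\operatorname{var}(Y_n)\le Cn,\qquad \operatorname{var}\Big(Y_n-\sum_{i\le n}\ell_i\Big)\le n\big(\kappa^2+C\Pr(T>n)^{1/2}\big).\tag{D.3}$$

*Step 3: linear growth.* Let $u\to\infty$ so slowly that $u\kappa\to0$ and $u=o((n^\ast)^{1/4})$. Put $n_\pm=n^\dagger\pm\lfloor u\sqrt{n^\ast}\rfloor$. Consider the increments $Y_k-Y_{k-1}=-\log\pi_{k,k}$ for $n_-<k\le n_+$.

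- Those with $k<T$ sum to at most $\log K$.
- The one with $k=T$ is $O_{\rm p}(\log n^\ast)$, by the exponential tails and a union bound.
- Those with $k>T$ equal $\ell_k-\iota_{k,k}$, and $\sum_k\mathbb E[|\iota_{k,k}|;T\le k]\le2u\kappa\sqrt{n^\ast}$.

Applying Kolmogorov's maximal inequality to the partial sums of $\ell_k-h$, we obtain, uniformly for $n_-\le n\le n_+$,

$$Y_n-Y_{n_-}=h\,\big(n-\max(T,n_-)\big)_++o_{\rm p}(\sqrt{n^\ast}).\tag{D.4}$$

Since $\Pr(T\le n^\dagger)\ge1/2$, (D.4) shows that $Y_{n_+}\ge hu\sqrt{n^\ast}/2$ with probability at least $1/2-o(1)$. The first bound in (D.3) then forces $\Pr(T>n_+)=\Pr(Y_{n_+}<\log K)\to0$.

Similarly, $Y_{n^\dagger-1}<\log K$ with probability at least $1/2$, so $Y_{n^\dagger-1}=O_{\rm p}(\sqrt{n^\ast})$. By (D.4), this forces $\Pr(T\le n_-)\to0$.

*Step 4: conclusion.* Equation (D.4) and the second bound in (D.3) now give two expansions,

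$$Y_{n_+}=h(n_+-T)+o_{\rm p}(\sqrt{n^\ast}),\qquad Y_{n_+}=\mathbb EY_{n_+}+\sum_{i\le n_+}(\ell_i-h)+o_{\rm p}(\sqrt{n^\ast}).$$

By Lyapunov's theorem, $h(T-n^\dagger)/\sqrt{n^\ast V}$ is asymptotically standard normal up to a deterministic shift. The shift tends to zero because $n^\dagger$ is a median.

Suppose that $h(n-n^\dagger)/\sqrt{n^\ast V}\to t$. Then $\Pr(|\mathcal F_n|\ge K)\to\Phi(t)$, and (D.2) gives $\Pr(|\mathcal F_n|=1)\to\Phi(-t)$. By Lemma 4, $r(n)/\bar w\to\Phi(-t)$. Both $r(n)/\bar w$ and $\Pr(|\mathcal F_n|=1)$ are monotone in $n$ with values in $[0,1]$, so the convergence is uniform over $n\ge1$. ∎

**Proof of Theorem 2.** Take $m=\lceil(1-\theta)n\rceil$, with $\theta>0$ fixed and small enough that $m\ge n^\ast$. By monotonicity of $\gamma_n$ and Theorem 3,

$$\gamma_n\le\frac{H_n-H_m}{n-m}=\frac{(p/2)\log(n/m)+o(p)}{n-m}.$$

Letting $\theta\to0$ after $p\to\infty$ gives

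$$\gamma_n\le(1+o(1))\frac p{2n}.\tag{D.5}$$

We have $\lambda=n^{-1}\mathbf x_1^T\boldsymbol\Sigma^{-1}\sum_i\mathbf x_i(y_i-\mu_i)$. Write $\lambda=\lambda'+\lambda''$, where $\lambda''$ is the term $i=1$. By Assumption A and (A.1), both $\mathbb E\lambda'^4$ and $\mathbb E\lambda''^2$ are $O(p^2/n^2)$. Hence

$$\mathbb E\min(|\lambda|^3,\lambda^2)\le C\,\mathbb E(|\lambda'|^3+\lambda''^2)=o(p/n).\tag{D.6}$$

Since $\lambda$ is a function of $(\mathbf Z,\mathbf S)$, direct computation gives

$$\mathbb E[\lambda(\hat\mu_1-\mu_1)]=\mathbb E[\lambda(y_1-\mu_1)]=\frac pn,\qquad \mathbb E[w_1\lambda^2]=(1+o(1))\frac pn .$$

With $\psi(t)=\log(1+e^t)$, we have the identity

$$\operatorname{kl}\big(\hat\mu_1,\sigma(\eta_1+\lambda)\big)=\operatorname{kl}(\hat\mu_1,\mu_1)-\lambda(\hat\mu_1-\mu_1)+\big[\psi(\eta_1+\lambda)-\psi(\eta_1)-\mu_1\lambda\big].$$

The bracket is at most $w_1\lambda^2/2+\min(|\lambda|^3,\lambda^2)$. By (D.5) and (D.6), the expectation of the left side is at most

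$$\frac p{2n}-\frac pn+\frac p{2n}+o\Big(\frac pn\Big)=o\Big(\frac pn\Big).$$

Pinsker's inequality yields $\mathbb E(\hat\mu_1-\sigma(\eta_1+\lambda))^2=o(p/n)$. Also $(\sigma(\eta_1+\lambda)-\mu_1-w_1\lambda)^2\le\min(|\lambda|^3,\lambda^2)$, so (D.6) completes the proof of part 1.

For part 2, condition on $\mathbf Z$ and project onto the linear span of the coordinates of $\mathbf S-\mathbb E[\mathbf S\mid\mathbf Z]$. The variables $\hat\mu_1-\mu_1$ and $y_1-\mu_1$ have the same projection, whose variance is $v_1$. Since $w_1\lambda$ belongs to this span,

$$0\le\operatorname{var}(\hat\mu_1\mid\mathbf Z)-v_1\le\mathbb E\big[(\hat\mu_1-\mu_1-w_1\lambda)^2\mid\mathbf Z\big].$$

By part 1, the right side has expectation $o(p/n)$. Part 1 also gives

$$r(n)=\mathbb E[w_1^2\lambda^2]+o(p/n)=n^{-1}\mathbb E[w^2\mathbf x^T\boldsymbol\Sigma^{-1}\mathbf x]+o(p/n).$$

By (A.1) the leading term is of order $p/n$, and $\mathbf x^T\boldsymbol\Sigma^{-1}\mathbf x=\mathbf z^T\mathbf J^{-1}\mathbf z$. ∎
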